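\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{Explicit Sensing Matrices With Large Sparse Subspace Quotient at Almost Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum sparse subspace quotient (SSQ) of a sensing matrix is the smallest fraction of the energy of a sparse vector that lies in the row space. Qiu and Dogand\v{z}i\'c proved that ECME thresholding recovers all $r$-sparse signals if the minimum $2r$-SSQ exceeds $1/2$, and asked how to generate matrices with large SSQ systematically. For all fixed $\epsilon,\delta\in(0,1)$ and all large $m$, we construct in deterministic polynomial time an $N\times m$ matrix with orthonormal rows and $N\le(1-\eta)m$ whose minimum SSQ at sparsity level $m^{1-\epsilon}$ is at least $1-\delta$. Here $\eta>0$ depends only on $\epsilon$ and $\delta$. These matrices have the restricted isometry property of order $N^{1-\epsilon}$ with constant $\delta$. To our knowledge, the best previous exponent for explicit matrices with a small restricted isometry constant and $m/N$ bounded away from one was $2/3$. Our $\eta$ is very small, and we do not settle the restricted isometry problem for $m\gg N$. The construction rests on an explicit entropic uncertainty relation of almost maximal strength for a constant number of bases. Assuming in addition that the class $\mathsf{E}$ requires nondeterministic circuits of exponential size, we reach sparsity proportional to $m$. Under the same assumption we obtain deterministic polynomial-time constructions of Kashin subspaces and of almost isometric embeddings of $\ell_2^n$ into $\ell_1^{O(n)}$.
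\end{abstract}

\begin{IEEEkeywords}
Sparse subspace quotient, restricted isometry property, explicit construction, ECME thresholding, uncertainty relation, Euclidean section.
\end{IEEEkeywords}

\section{Introduction}

\noindent
A signal $\bs\in\R^m$ with few nonzero entries can often be reconstructed from $\by=H\bs$, although the $N\times m$ sensing matrix $H$ has fewer rows than columns. Most guarantees for tractable reconstruction assume the \emph{restricted isometry property (RIP)} \cite{CT}. It holds with order $k$ and constant $\delta$ if
\begin{equation}
(1-\delta)\|\bs\|^2\le\|H\bs\|^2\le(1+\delta)\|\bs\|^2
\quad\text{for all $k$-sparse }\bs .
\end{equation}
Qiu and Dogand\v{z}i\'c \cite{QD} replaced this assumption by one that involves only the row space. If $P_H$ is the orthogonal projection onto that space, the \emph{minimum $k$-sparse subspace quotient (SSQ)} is
\begin{equation}
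\rho_{k,\min}(H)=\min\big\{\|P_H\bs\|^2:\ \|\bs\|=1,\ \|\bs\|_{\ell_0}\le k\big\}.
\end{equation}
They showed that the expectation-conditional maximization either (ECME) iteration
\begin{equation}\label{eq:ecme}
\bs^{(\tau+1)}=\T_r\big(\bs^{(\tau)}+H^T(HH^T)^{-1}(\by-H\bs^{(\tau)})\big),
\end{equation}
where $\T_r$ is hard thresholding, recovers every $r$-sparse signal from every starting point if
\begin{equation}\label{eq:cond}
\rho_{2r,\min}(H)>1/2 .
\end{equation}
They verified \eqref{eq:cond} by combinatorial search for one $21\times32$ matrix and $r=1$, and left the systematic construction of matrices with large SSQ as an open problem.

The minimum SSQ never exceeds $N/m$, so \eqref{eq:cond} forces $N>m/2$. The natural form of the problem is therefore to save a fixed fraction of the measurements,
\begin{equation}\label{eq:rate}
N\le(1-\eta)\,m\quad\text{with $\eta>0$ independent of $m$},
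\end{equation}
and to make $r$ as large as possible. For small $\eta$, a random row space allows $r$ proportional to $m$. The explicit constructions that bear on the problem are of three kinds.
\begin{itemize}
\item \emph{Explicit RIP matrices.} Under \eqref{eq:rate}, the coherence of $H$ is at least $\sqrt{\eta/N}$ \cite{Welch}, so coherence arguments such as those in \cite{DeVore}, \cite{AHSC} stop at order $O(\sqrt N)$. Bourgain \emph{et al.} \cite{BDFKK} reached $N^{1/2+\epsilon_0}$ for a small $\epsilon_0>0$. K\"ummerle and Mixon \cite{KM} recently reached $N^{2/3-o(1)}$.
\item \emph{Spread subspaces of high dimension.} A bounded number of rounds of the construction of Guruswami, Lee, and Razborov \cite{GLR} gives a minimum SSQ bounded away from zero at sparsity level $m^{1-\epsilon}$. The bound is a small constant, far from \eqref{eq:cond}.
\item \emph{Almost isometric embeddings.} Indyk \cite{Indyk} and Fawzi, Hayden, and Sen \cite{FHS} spread almost all the energy of every vector. Their subspaces have dimension $o(m)$, so using them as null spaces violates \eqref{eq:rate}.
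\end{itemize}

We obtain three results.

\textbf{\textit{1.\ An uncertainty relation for a constant number of bases.}}
For fixed $\epsilon$ and $\delta$, we construct a number of orthonormal bases of $\C^n$ that does not depend on $n$, with the following property. On average over the bases, the $n^{1-\epsilon}$ largest coefficients of any vector carry at most a fraction $\delta$ of its energy (Theorem~\ref{thm:list}).

\textbf{\textit{2.\ Explicit sensing matrices.}}
We construct matrices with orthonormal rows that satisfy \eqref{eq:rate} and have minimum SSQ at least $1-\delta$ at sparsity level $m^{1-\epsilon}$ (Theorem~\ref{thm:main}). No unproved assumption is used. The matrices satisfy \eqref{eq:cond} when $\delta<1/2$, have the RIP of order $N^{1-\epsilon}$, and can be applied in $O(m\log m)$ operations. The saving $\eta$ is very small and tends to zero with $\epsilon$. Thus we improve the exponents of \cite{BDFKK}, \cite{KM} at a fixed ratio $m/N>1$, but not at large ratios.

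\textbf{\textit{3.\ Linear sparsity under a hardness hypothesis.}}
Under a standard circuit hypothesis from derandomization, we reach sparsity levels proportional to $m$ in deterministic polynomial time. We can have either SSQ at least $1-\delta$ together with \eqref{eq:rate}, or SSQ bounded away from zero at any fixed ratio $N/m$ (Theorem~\ref{thm:linear}). This gives conditional explicit versions of the theorems of Kashin \cite{Kashin} and of Figiel, Lindenstrauss, and Milman \cite{FLM} (Corollary~\ref{cor:l1}). The constructions with constant distortion and proportional dimension in \cite{GLW}, \cite{IS} use $m^{\Omega(1)}$ random bits.

Several of the ideas that we use are known. Alternating mutually unbiased bases with a splitting of the coordinates into buckets is due to Indyk \cite{Indyk}, and was put in terms of lists of bases in \cite{FHS}. Those papers split by means of extractors, whose degree must grow with the dimension. We use a constant number of partitions, any two of which are nearly transversal. This is a condenser with a constant seed, in the spirit of \cite{BKSSW}, \cite{Zuckerman}. Passing the exponent $1/2$ by a sum-product estimate and continuing by spectral estimates is the strategy of \cite{GLR}. Theorem~\ref{thm:linear} combines the product structure of \cite{IS} with Justesen's idea of using all members of an ensemble at once \cite{Justesen}, which was paired with pseudorandom generators for codes in \cite{CSW}.

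Section~\ref{sec:lists} introduces the objects to be constructed, and Section~\ref{sec:constr} constructs them. Section~\ref{sec:matrices} derives the sensing matrices and Section~\ref{sec:linear} treats linear sparsity. Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\subsection{Notation and Terminology}

\noindent
We use the following conventions:
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and ``$^*$'' is the conjugate transpose;
\item $[n]=\{1,\dots,n\}$, and the \emph{density} of a subset $S$ of a finite set $X$ is $|S|/|X|$;
\item $\bx_S$ agrees with $\bx$ on $S$ and is zero on the complement $S^c$;
\item for real $k\ge0$, $\T_k\bx$ retains $\lfloor k\rfloor$ entries of $\bx$ of largest magnitude and zeroes the others, and ``$k$-sparse'' means having at most $k$ nonzero entries;
\item a sensing matrix is \emph{proper} if it has full row rank.
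\end{itemize}
A family of matrices is \emph{explicit} if, for every sufficiently large dimension, a deterministic algorithm computes the entries in time polynomial in the dimension and the number of bits of accuracy. Parameters such as $\epsilon$ and $\delta$ are fixed while the dimension grows. Implied constants may depend on them.

\section{Spreading Lists and Checks}\label{sec:lists}

\noindent
We first express the minimum SSQ through the null space.

\begin{lemma}\label{lem:ssq}
Let $H$ be a proper $N\times m$ matrix with $N<m$, and let $1\le k\le m$. Then
\begin{description}
\item[(a)] $\rho_{k,\min}(H)=1-\max\{\|\T_k\bh\|^2:\ H\bh=\mathbf 0,\ \|\bh\|=1\}$;
\item[(b)] $\rho_{k,\min}(H)\le N/m$;
\item[(c)] if a matrix $A$ has the same row space as $H$, and $\|A\bs\|\ge a\|\bs\|$ for all $k$-sparse $\bs$ and some $a>0$, then $\rho_{k,\min}(H)\ge a^2/\|A\|^2$.
\end{description}
\end{lemma}
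\begin{IEEEproof}
For (a), let $R_S$ be the coordinate projection onto $S$, and maximize both sides of $\|(I-P_H)R_S\|=\|R_S(I-P_H)\|$ over $|S|\le k$. Part (b) holds because the diagonal entries of $P_H$ sum to $N$. Part (c) follows from $\|A\bs\|=\|AP_H\bs\|\le\|A\|\,\|P_H\bs\|$.
\end{IEEEproof}

By part (a), we need a subspace of proportional dimension in which no vector has much energy on few coordinates. We will obtain it by expanding one vector in several bases.

\begin{definition}
\textbf{\textit{Spreading list.}}
A list $U_1,\dots,U_D$ of $n\times n$ unitary matrices is \emph{$(k,\delta)$-spreading} if
\begin{equation}
\frac1D\sum_{i=1}^D\|\T_kU_i\bx\|^2\le\delta\,\|\bx\|^2\quad\text{for all }\bx\in\C^n .
\end{equation}
\end{definition}

The next notion is a form of the spread subspaces of \cite{GLR} that tolerates rounding. It is needed only for the matrices with small $N/m$ in Section~\ref{sec:linear}.

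\begin{definition}
\textbf{\textit{Check.}}
A complex matrix $A$ with $n$ columns and $\|A\|\le1$ is a \emph{$(k,\kappa)$-check}, where $\kappa\ge1$, if
\begin{equation}
\|\bx\|\le\kappa\big(\|A\bx\|+\|\bx_{S^c}\|\big)\quad\text{for all }\bx\in\C^n\text{ and }|S|\le k .
\end{equation}
\end{definition}

The starting point is the family of unitary \emph{chirp matrices} (see e.g.\ \cite{AHSC})
\begin{equation}
C_l(a,b)=n^{-1/2}\exp\big(2\pi\mathrm{i}\,(ab+lb^2)/n\big),\qquad a,b\in\mathbb Z/n\mathbb Z .
\end{equation}

\begin{lemma}\label{lem:chirp}
Let $J\ge2$ be an integer and $k=\sqrt n/(2J)^{3/2}$. Then $C_1,\dots,C_J$ is $(k,2/J)$-spreading, and the $n\times Jn$ matrix $J^{-1/2}[C_1^*\ \cdots\ C_J^*]$ is a $(k,2\sqrt{2J})$-check.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:A}.
\end{IEEEproof}

Lemma~\ref{lem:chirp} is a coherence bound, and it stops at $\sqrt n$.

\section{Construction of Spreading Lists of Constant Length}\label{sec:constr}

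\noindent
Suppose that a vector is already spread over $k$ coordinates. If we can group the coordinates into cells so that many cells carry its energy, then spreading it further inside each cell increases $k$. No single partition works for all vectors, so we use several.

\begin{definition}
\textbf{\textit{Transversal partitions.}}
Partitions $\mathcal P_1,\dots,\mathcal P_J$ of $[n]$ are \emph{$(g,k)$-transversal} if the following holds. Whenever each $Y_j$ is a union of at most $g$ cells of $\mathcal P_j$, at most $k$ points belong to two or more of $Y_1,\dots,Y_J$.
\end{definition}

\begin{lemma}\label{lem:compose}
Let $\mathcal P_1,\dots,\mathcal P_J$ be $(g,k_1)$-transversal partitions of $[n]$, with $J\ge2$, and let $k_2>0$.
\begin{description}
\item[(a)] Let $U_1,\dots,U_{D_1}$ be $(k_1,\delta_1)$-spreading on $\C^n$. On every cell of every partition, choose a $(k_2,\delta_2)$-spreading list of length $D_2$. Let $W_{j,l}$ act on each cell of $\mathcal P_j$ by the $l$th member of its list. Then the $D_1JD_2$ products $W_{j,l}U_i$ form a $(gk_2,\ \delta_1+\delta_2+1/J)$-spreading list.
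\item[(b)] Let $A_0$ be a $(k_1,\kappa_1)$-check with $n$ columns. For $j=1,2$, let $A_j$ be a direct sum of $(k_2,\kappa_2)$-checks, one for each cell of $\mathcal P_j$. Then stacking $A_0,A_1,A_2$ and dividing by $\sqrt3$ gives a $(gk_2,\,3\kappa_1\kappa_2)$-check.
\end{description}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:A}.
\end{IEEEproof}

Part (b) is the boosting step of \cite{GLR}. In part (a), the errors add and the partitions contribute only $1/J$. This is what lets the SSQ approach one while the length of the list stays bounded.

Our partitions consist of translates of dilated moment curves. Fix integers $\nu,J\ge2$ and put $\theta=1/(\nu+1)$. Let $p$ be the least prime with $p\ge n^\theta$, so that $p\le2n^\theta$, and take $n$ so large that $p>\max\{\nu,J\}$. Identify $[n]$ with the first $n$ elements $(t,x)$ of $\F_p\times\F_p^\nu$ in lexicographic order. For $j\in[J]$, the cells of $\mathcal P_j$ are the fibers of
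\begin{equation}\label{eq:pi}
\pi_j(t,x)=x+j\,(t,t^2,\dots,t^\nu)\in\F_p^\nu .
\end{equation}

\begin{lemma}\label{lem:part}
Every cell has $\Theta(n^\theta)$ points. For $i\ne j$ and $g\ge1$, a union of at most $g$ cells of $\mathcal P_i$ meets a union of at most $g$ cells of $\mathcal P_j$ in
\begin{description}
\item[(a)] at most $g^2p^{1-\nu}+\nu g\sqrt p$ points;
\item[(b)] $O(g^{22/15})$ points, if $\nu=2$ and $g\le p^{5/4}$.
\end{description}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:B}.
\end{IEEEproof}

Combined with chirps, bound (a) only reproduces the exponent $1/2$. We use bound (b) once to reach the exponent $0.506$. With that construction inside the cells, each use of (a) reduces the distance between the exponent and one by a fixed factor.

\begin{theorem}\label{thm:list}
\textbf{\textit{Spreading With a Constant Number of Bases.}}
Fix $\epsilon,\delta\in(0,1)$ and put
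\begin{equation}\label{eq:D}
c=4\lceil300\ln(1/\epsilon)\rceil+3,\qquad D=\lceil2c/\delta\rceil^{c}.
\end{equation}
\begin{description}
\item[(a)] For all large $n$ there is an explicit $(n^{1-\epsilon/2},\delta)$-spreading list of $D$ unitary matrices of order $n$. Each member and its inverse can be applied in $O(n\log n)$ arithmetic operations.
\item[(b)] For every $\lambda\in(0,1)$ there is a constant $\kappa=\kappa(\epsilon,\lambda)$ such that, for all large $n$, there is an explicit $(n^{1-\epsilon/2},\kappa)$-check with $n$ columns and at most $\lambda n$ rows.
\end{description}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:B}.
\end{IEEEproof}

Part (a) is the new statement, and part (b) is essentially contained in \cite{GLR}. For a unit vector $\bz$, let $\mathrm{Ent}(\bz)=-\sum_a|z_a|^2\ln|z_a|^2$.

\begin{corollary}\label{cor:ent}
The list in Theorem~\ref{thm:list}(a) satisfies, for every unit vector $\bx\in\C^n$,
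\begin{equation}
\frac1D\sum_{i=1}^D\mathrm{Ent}(U_i\bx)\ge(1-\delta)(1-\epsilon/2)\ln n .
\end{equation}
\end{corollary}
\begin{IEEEproof}
Every entry of a unit vector $\bz$ that $\T_k$ discards has $|z_a|^2\le1/k$. Hence $\mathrm{Ent}(\bz)\ge(1-\|\T_k\bz\|^2)\ln k$. Take $k=n^{1-\epsilon/2}$ and average.
\end{IEEEproof}

Mutual unbiasedness of a bounded number of bases guarantees only $\frac12\ln n$. Finding bases with stronger uncertainty relations is a central problem of the survey \cite{WW}. In \cite{FHS}, a constant number of random bases is shown to suffice, while the explicit constructions use a number of bases that grows with $n$.

\section{Explicit Sensing Matrices and ECME Reconstruction}\label{sec:matrices}

\noindent
Let $U_1,\dots,U_D$ be the list from Theorem~\ref{thm:list}(a). Fix a real $(D-1)\times D$ matrix $Q$ whose rows are orthonormal and orthogonal to the all-ones vector, and set
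\begin{equation}\label{eq:Htilde}
\widetilde H=(Q\otimes I_n)\,\mathrm{diag}(U_1^*,\dots,U_D^*).
\end{equation}

\begin{theorem}\label{thm:main}
\textbf{\textit{SSQ Close to One at Almost Linear Sparsity.}}
Fix $\epsilon,\delta\in(0,1)$ and let $\eta=1/(2D)$, with $D$ as in \eqref{eq:D}. For all large $m$ there is an explicit real $N\times m$ matrix $H$ such that
\begin{equation}
HH^T=I_N,\qquad N\le(1-\eta)m,\qquad
\rho_{k,\min}(H)\ge1-\delta\quad\text{for }1\le k\le m^{1-\epsilon}.
\end{equation}
In particular, $H$ has the RIP of order $m^{1-\epsilon}$ with constant $\delta$. Both $H$ and $H^T$ can be applied in $O(m\log m)$ arithmetic operations, and the null space has an explicit orthonormal basis.
\end{theorem}
\begin{IEEEproof}
Let $n=\lfloor m/(2D)\rfloor$. The rows of $\widetilde H$ are orthonormal. A vector $\bh=(\bh_1,\dots,\bh_D)$ is in its null space exactly when the vectors $U_i^*\bh_i$ are all equal. So the null space is the image of the isometry
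\[
\bx\mapsto\bh=D^{-1/2}(U_1\bx,\dots,U_D\bx).
\]
For large $m$ we have $k\le m^{1-\epsilon}\le n^{1-\epsilon/2}$, and therefore
\begin{equation}\label{eq:null}
\|\T_k\bh\|^2\le\frac1D\sum_{i=1}^D\|\T_kU_i\bx\|^2\le\delta\|\bh\|^2 .
\end{equation}
Write $\widetilde H$ as a real matrix by separating real and imaginary parts. Any $k$ real coordinates lie in at most $k$ complex ones, so \eqref{eq:null} persists. Let $H$ be the direct sum of this matrix and $I_{m-2Dn}$. This only pads the null vectors with zeros, and $m-N=2n\ge\eta m$ for large $m$. Lemma~\ref{lem:ssq}(a) gives the SSQ bound. The RIP follows from $\|H\bs\|=\|P_H\bs\|$, and the operation count from \eqref{eq:Htilde}.
\end{IEEEproof}

Substituting this bound into the error recursions in the proofs of \cite[Theorems 3 and 4]{QD} gives the following.

\begin{corollary}\label{cor:ecme}
Let $H$ be as in Theorem~\ref{thm:main}, with $\delta<1/2$ and $2r\le m^{1-\epsilon}$. Each step of \eqref{eq:ecme} costs $O(m\log m)$ operations. If $\by=H\bs^\diamond$ with $\bs^\diamond$ $r$-sparse, then, from any $r$-sparse starting point,
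\begin{equation}
\|\bs^{(\tau+1)}-\bs^\diamond\|^2\le\frac{\delta}{1-\delta}\,\|\bs^{(\tau)}-\bs^\diamond\|^2 .
\end{equation}
If $\by=H\bs^\diamond+\bn$ with $\bs^\diamond$ and $\bn$ arbitrary, then
\begin{equation}
\limsup_{\tau\to\infty}\|\bs^{(\tau)}-\T_r\bs^\diamond\|
\le2\,\frac{\|\bs^\diamond-\T_r\bs^\diamond\|+\|\bn\|}{\sqrt{1-\delta}-\sqrt\delta}.
\end{equation}
\end{corollary}

In the error-correction setting of \cite{CT}, the null space of $H$ is an explicit real code of constant rate with an isometric encoder. ECME applied to the syndrome corrects any $m^{1-\epsilon}/2$ errors of arbitrary size.

\section{Linear Sparsity Under a Hardness Hypothesis}\label{sec:linear}

\noindent
Letting $\epsilon$ tend to zero in Theorem~\ref{thm:main} makes $\eta$ tend to zero. To reach linear sparsity in a bounded number of rounds, we need blocks of size $m^{\Omega(1)}$ that behave like random matrices. We obtain them from the following standard assumption, which is known to imply $\mathsf{AM}=\mathsf{NP}$ \cite{MV}.

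\begin{hypothesis}\label{hyp}
There are a constant $\omega>0$ and a language decidable in time $2^{O(\ell)}$ such that, for all large $\ell$, no nondeterministic circuit of size $2^{\omega\ell}$ decides the language on inputs of length $\ell$.
\end{hypothesis}

\begin{lemma}\label{lem:prg}
Under Hypothesis~\ref{hyp}, there is a positive integer $b$ with the following property. For every rational $\xi\in(0,1)$ and every sufficiently large integer $L$, there is $\gamma\in(0,1)$ such that, for all large $q$, there is an explicit nonempty list of at most $q^b$ real $q\times Lq$ matrices $G$ in which
\begin{description}
\item[(i)] every member has all its $q$ singular values in $[1-\xi,1+\xi]$;
\item[(ii)] all but a fraction at most $1/q$ of the members satisfy
\begin{equation}\label{eq:good}
\frac{\|\bs\|^2}{2L}\le\|G\bs\|^2\le\frac{2\|\bs\|^2}{L}
\quad\text{for all $\gamma Lq$-sparse }\bs .
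\end{equation}
\end{description}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:C}.
\end{IEEEproof}

This lemma is our only use of the hypothesis. It does not by itself produce a good matrix, since we have no efficient way to tell which members satisfy \eqref{eq:good}. We therefore place all the members on the axis-parallel lines of a grid. The bad members affect only a polynomially small fraction of the coordinates, and the unconditional constructions control sets of that size.

The next lemma makes this precise. Given positive integers $u,v,\nu$, put
\begin{equation}\label{eq:boxes}
X_i=[u]^i\times[v]^{\nu-i},\qquad 0\le i\le\nu .
\end{equation}
For $i\in[\nu]$, an \emph{$i$-line} is specified by fixing every coordinate except the $i$th. It has $v$ points in $X_{i-1}$ and $u$ points in $X_i$.

\begin{lemma}\label{lem:pull}
Let $0<\gamma<1$ and $w=2/\gamma$. Suppose that, for each $i$, at most a fraction $2/q$ of the $i$-lines is marked. For every $S\subseteq X_\nu$ of density less than $w^{-\nu}$, there are sets $Z_i\subseteq X_i$ such that
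\begin{description}
\item[(i)] $Z_\nu=S$, and $Z_0$ has density at most $2\nu w^\nu/q$;
\item[(ii)] for $i\in[\nu]$, the set $Z_{i-1}$ is a union of $i$-lines, and every other $i$-line is unmarked and has at most $\gamma u$ points in $Z_i$.
\end{description}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:C}.
\end{IEEEproof}

\begin{theorem}\label{thm:linear}
\textbf{\textit{Conditional Constructions at Linear Sparsity.}}
Assume Hypothesis~\ref{hyp}.
\begin{description}
\item[(a)] For every $\delta\in(0,1)$ there are $\eta,\sigma>0$ and, for all large $m$, a proper $N\times m$ matrix $H$ with $N\le(1-\eta)m$ and $\rho_{\sigma m,\min}(H)\ge1-\delta$.
\item[(b)] For every $\lambda\in(0,1)$ there are $\rho,\sigma>0$ and, for all large $m$, a proper $N\times m$ matrix $H$ with $N\le\lambda m$ and $\rho_{\sigma m,\min}(H)\ge\rho$.
\end{description}
In both cases $H$ is rational and is computed in deterministic polynomial time.
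\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:D}.
\end{IEEEproof}

\begin{corollary}\label{cor:l1}
Assume Hypothesis~\ref{hyp} and fix $\lambda,\zeta\in(0,1)$. For all large $m$ and $n$, the following can be constructed in deterministic polynomial time:
\begin{description}
\item[(a)] a subspace of $\R^m$ of dimension at least $(1-\lambda)m$ on which $\sqrt m\,\|\bh\|\le C_\lambda\|\bh\|_{\ell_1}$;
\item[(b)] a matrix $F$ with $n$ columns and at most $C_\zeta n$ rows such that
\[
(1-\zeta)\|\bx\|\le\|F\bx\|_{\ell_1}\le(1+\zeta)\|\bx\|\quad\text{for all }\bx\in\R^n .
\]
\end{description}
The constants $C_\lambda$ and $C_\zeta$ do not depend on the dimension.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:D}.
\end{IEEEproof}

By \cite{KT}, a sensing matrix whose null space is the subspace in (a) allows stable recovery by basis pursuit at a sparsity level proportional to $m$.

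\section{Concluding Remarks}\label{sec:concl}

\noindent
The ECME recovery condition \eqref{eq:cond} can be met by explicit fast transforms that save a fixed fraction of the measurements and allow $m^{1-\epsilon}$ nonzero entries. Under Hypothesis~\ref{hyp}, it can be met in deterministic polynomial time with a linear number of nonzero entries. These results are asymptotic, and the constant $D$ in \eqref{eq:D} is far too large for numerical use. It remains open
\begin{itemize}
\item whether \eqref{eq:cond} can be met explicitly at sparsity $m^{1-\epsilon}$ with $N/m$ close to the limit $1/2$;
\item whether explicit matrices can have the RIP of order $N^{1-\epsilon}$ with a small constant when $m/N$ is large; and
\item whether Theorem~\ref{thm:linear} holds without the hypothesis. By our proof, it would suffice to produce the lists of Lemma~\ref{lem:prg} unconditionally.
\end{itemize}

\appendices

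\section{Proofs of Lemmas \ref{lem:chirp} and \ref{lem:compose}}\label{app:A}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:chirp}]
Write $e(x)=\exp(2\pi\mathrm{i}x/n)$. For $d=l-l'\ne0$, each entry of $C_lC_{l'}^*$ has the form $n^{-1}\sum_be(ab+db^2)$. We have
\[
\Big|\sum_be(ab+db^2)\Big|^2=\sum_he(ah+dh^2)\sum_be(2dhb)\le n\gcd(2d,n)\le2Jn .
\]
So rows of different chirp matrices have inner products of magnitude at most $\sqrt{2J/n}$. Select at most $k$ rows from each $C_l$. By Gershgorin's theorem, the eigenvalues of their Gram matrix are within $Jk\sqrt{2J/n}=1/2$ of one.

The upper bound gives $\sum_l\|\T_kC_l\bx\|^2\le\frac32\|\bx\|^2$, which proves the first claim. The matrix $A=J^{-1/2}[C_1^*\ \cdots\ C_J^*]$ has norm one, and the lower bound gives $\|\bx_S\|\le\sqrt{2J}\,\|A\bx_S\|$ for $|S|\le k$. Hence
\[
\|\bx\|\le\sqrt{2J}\big(\|A\bx\|+\|\bx_{S^c}\|\big)+\|\bx_{S^c}\|,
\]
which proves the second claim.
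\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:compose}]
Given $S$ with $|S|\le gk_2$, call a cell \emph{heavy} if it contains more than $k_2$ points of $S$. Each partition has at most $g$ heavy cells.

(a) Let $\|\bx\|=1$, fix $i$, and put $\bz=U_i\bx$. Among the unions of at most $g$ cells of $\mathcal P_j$, let $Y_j$ maximize $\|\bz_{Y_j}\|$. The matrix $W_{j,l}$ preserves the energy in each cell of $\mathcal P_j$. Thus, for every $S$ and $l$, the heavy cells carry at most $\|\bz_{Y_j}\|^2$ of the energy of $W_{j,l}\bz$. It follows that
\[
\|\T_{gk_2}W_{j,l}\bz\|^2\le\|\bz_{Y_j}\|^2+\sum_{\Gamma\in\mathcal P_j}\|\T_{k_2}W_{j,l}\bz_\Gamma\|^2 .
\]
The average of the last sum over $l$ is at most $\delta_2\sum_\Gamma\|\bz_\Gamma\|^2=\delta_2$. The sets $Y_j$ do not depend on $l$, and at most $k_1$ points lie in two or more of them. Hence
\[
\frac1J\sum_{j=1}^J\|\bz_{Y_j}\|^2\le\frac1J+\|\T_{k_1}\bz\|^2 .
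\]
The average of the last term over $i$ is at most $\delta_1$.

(b) The normalized stack $A$ has norm at most one, and $\sum_{j=0}^2\|A_j\bx\|\le3\|A\bx\|$. Fix $S$ with $|S|\le gk_2$. Let $Y_j$ now be the union of the heavy cells of $\mathcal P_j$. The check inequality on each of the other cells, together with Minkowski's inequality, gives
\[
\|\bx_{Y_j^c}\|\le\kappa_2\big(\|A_j\bx\|+\|\bx_{S^c}\|\big),\qquad j=1,2 .
\]
Since $|Y_1\cap Y_2|\le k_1$,
\[
\|\bx\|\le\kappa_1\big(\|A_0\bx\|+\|\bx_{Y_1^c}\|+\|\bx_{Y_2^c}\|\big)
\le3\kappa_1\kappa_2\big(\|A\bx\|+\|\bx_{S^c}\|\big),
\]
as claimed.
\end{IEEEproof}

\section{Proofs of Lemma \ref{lem:part} and Theorem \ref{thm:list}}\label{app:B}

\noindent
We use two published estimates.
\begin{itemize}
\item Weil's bound \cite[Theorem 5.38]{LN}: if $f\in\F_p[t]$ has degree $d$ with $1\le d<p$, then $|\sum_{t\in\F_p}\exp(2\pi\mathrm{i}f(t)/p)|\le(d-1)\sqrt p$.
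\item A special case of the incidence theorem of Stevens and de Zeeuw \cite{SZ}: if $p$ is prime and $g\le p^{5/4}$, then any $g$ points and $g$ lines in $\F_p^2$ have $O(g^{22/15})$ incidences, with an absolute implied constant.
\end{itemize}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:part}]
For fixed $t$, the map $x\mapsto\pi_j(t,x)$ is a bijection of $\F_p^\nu$. Every cell therefore has $\lfloor n/p^\nu\rfloor$ or $\lceil n/p^\nu\rceil$ points, which is $\Theta(n^\theta)$.

Let $A,B\subseteq\F_p^\nu$ index the chosen cells of $\mathcal P_i$ and $\mathcal P_j$, and put $d=j-i\ne0$ in $\F_p$. The intersection has at most $I$ points, where
\[
I=\big|\{(a,t)\in A\times\F_p:\ a+d\,(t,\dots,t^\nu)\in B\}\big| .
\]
Expand $I$ in the characters of $\F_p^\nu$. The trivial character contributes $|A||B|p^{1-\nu}$. By Weil's bound, every other character sums to at most $\nu\sqrt p$ in magnitude over the curve $d\,(t,\dots,t^\nu)$. By the Cauchy--Schwarz inequality and Parseval's identity, these characters contribute at most $\nu\sqrt{p|A||B|}$. This proves (a).

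Let $\nu=2$. The equation $b=a+d\,(t,t^2)$ determines $t$. It is solvable exactly when $d(b_2-a_2)=(b_1-a_1)^2$, that is,
\[
db_2-b_1^2=-2a_1b_1+(a_1^2+da_2).
\]
This says that the point $(b_1,\,db_2-b_1^2)$ lies on the line with slope $-2a_1$ and intercept $a_1^2+da_2$. Since $p$ is odd and $d\ne0$, distinct $b$ give distinct points and distinct $a$ give distinct lines. Enlarge both sets to size $\lfloor g\rfloor$ and apply the incidence theorem to obtain (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:list}]
A \emph{chirp layer} is a matrix that acts by a chirp matrix on each cell of some partition of the coordinates. Say that $\alpha\in(0,1)$ is \emph{attained at cost $c$} if both of the following hold for all large $n$, where the threshold may depend on $J$ or $\lambda$.
\begin{itemize}
\item For each fixed integer $J\ge2$, there is an explicit $(n^\alpha,2c/J)$-spreading list of length $J^c$, whose members are products of at most $c$ chirp layers.
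\item For each fixed $\lambda\in(0,1)$, there is an explicit $(n^\alpha,O(1))$-check with $n$ columns and at most $\lambda n$ rows.
\end{itemize}
By Lemma~\ref{lem:chirp}, every $\alpha<1/2$ is attained at cost one. For the check, use chirps of order $\lceil n/J\rceil$ with $J=\lceil2/\lambda\rceil$, and delete the surplus columns.

\emph{Composition rule.}
Suppose that $\alpha$ and $\beta$ are attained at costs $c_1$ and $c_2$. Suppose also that, for some fixed $\nu$ and $a>0$, one of the bounds in Lemma~\ref{lem:part} is $o(n^\alpha)$ when $g=n^a$. We claim that every exponent $\alpha'\in(0,1)$ with
\begin{equation}\label{eq:rule}
\alpha'<a+\beta\theta
\end{equation}
is attained at cost $c_1+c_2+1$.

Indeed, summing over the $\binom J2$ pairs shows that the partitions \eqref{eq:pi} are $(n^a,n^\alpha)$-transversal for large $n$. Apply Lemma~\ref{lem:compose}(a) with the list for $\alpha$ on $\C^n$ and the lists for $\beta$ on the cells, so that $k_2=\Omega(n^{\beta\theta})$. The new list has length $J^{c_1+c_2+1}$ and error at most $(2c_1+2c_2+1)/J$. Its members are products of at most $c_1+c_2$ chirp layers. For the check, apply Lemma~\ref{lem:compose}(b) to checks with parameter $\lambda/3$.

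\emph{First round.}
Take $\nu=2$, $\alpha=\beta=0.499$, and $a=0.34$. Then $g\le p^{1.02}$, and $0.34\cdot22/15<0.499$. So Lemma~\ref{lem:part}(b) applies. Since $0.34+0.499/3>0.506$, the exponent $0.506$ is attained at cost three.

\emph{Later rounds.}
Suppose that $\alpha=1-\Delta$ is attained at cost $c_1$, with $0<\Delta<1/2$. Take $\nu+1=\lceil1/\Delta\rceil$, so that $\nu\ge2$ and $2\Delta/3<\theta\le\Delta$. Put $\beta=0.506$ and $a=\alpha-0.501\,\theta$. The bound in Lemma~\ref{lem:part}(a) is
\[
O\big(n^{2a-1+2\theta}+n^{a+\theta/2}\big)
=O\big(n^{\alpha-\Delta+0.998\,\theta}+n^{\alpha-0.001\,\theta}\big)=o(n^\alpha).
\]
Moreover, $a+\beta\theta=\alpha+0.005\,\theta>\alpha+\Delta/300$. By \eqref{eq:rule}, the exponent $1-\frac{299}{300}\Delta$ is attained at cost $c_1+4$.

Start from $\Delta=0.494$ and perform $\lceil300\ln(1/\epsilon)\rceil$ later rounds. Then $\Delta<\epsilon/2$, and the cost is the number $c$ in \eqref{eq:D}. Taking $J=\lceil2c/\delta\rceil$ gives the list in (a), and the checks give (b). The recursion has bounded depth, and its primes and partitions are computable in polynomial time. A chirp matrix is a discrete Fourier matrix times a diagonal matrix. Hence each chirp layer and its inverse can be applied in $O(n\log n)$ operations \cite{Bluestein}.
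\end{IEEEproof}

\section{Proofs of Lemmas \ref{lem:prg} and \ref{lem:pull}}\label{app:C}

\noindent
We use the following consequence of Hypothesis~\ref{hyp}, due to Shaltiel and Umans \cite{SU1}, \cite{SU2}. There is an integer $b_1$ such that, for all large $z$, one can compute in time polynomial in $z$ a list of at most $z^{b_1}$ strings in $\{0,1\}^z$ with the following property. Every nondeterministic circuit of size at most $z$ accepts a fraction of the list that is within $1/z$ of the fraction of $\{0,1\}^z$ that it accepts.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:prg}]
Let $\Phi$ be a uniformly random $q\times Lq$ sign matrix and let $G=\Phi/\sqrt{Lq}$. With probability $1-e^{-\Omega(q)}$, the singular values of $G$ are within $C/\sqrt L$ of one, where $C$ is absolute \cite[Theorem 5.39]{Vershynin}. So the condition in (i) holds when $L$ is large. With probability $1-e^{-\Omega(q)}$, the matrix $\Phi/\sqrt q$ has the RIP of order $\gamma Lq$ with constant $1/2$, for a rational $\gamma>0$ that depends only on $L$ \cite[Theorem 5.2]{BDDW}. This implies \eqref{eq:good}.

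The condition in (i) amounts to two semidefiniteness tests on rational matrices, and is decidable in polynomial time. A violation of \eqref{eq:good} can be verified in the same way after guessing the support of $\bs$. So the matrices $\Phi$ that violate one of the two conditions are recognized by a nondeterministic circuit of size polynomial in $Lq$, with an absolute exponent. For large $q$, this size is at most $z=q^{b_0}$, where the integer $b_0\ge3$ does not depend on $L$ or $\xi$.

Read the first $Lq^2$ bits of each string in the Shaltiel--Umans list as a matrix $\Phi$. This gives at most $q^b$ matrices, with $b=b_0b_1$. The fraction that violates one of the conditions is at most $e^{-\Omega(q)}+1/z\le1/q$. Finally, replace each member that violates the condition in (i) by one that satisfies it.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pull}]
For $Y\subseteq X_i$, let $\partial_iY\subseteq X_{i-1}$ be the union of the $i$-lines that have more than $\gamma u/2$ points in $Y$. By Markov's inequality, the density of $\partial_iY$ is at most $w$ times that of $Y$. Define
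\[
S_\nu=S,\quad S_{i-1}=\partial_iS_i,\qquad
B_\nu=\emptyset,\quad B_{i-1}=\partial_iB_i\cup M_i,
\]
where $M_i\subseteq X_{i-1}$ is the union of the marked $i$-lines. The sets $Z_i=S_i\cup B_i$ satisfy (ii) by construction.

By downward induction, membership in $S_i$ depends only on the first $i$ coordinates. Thus $S_0$ is either empty or all of $X_0$. Its density is less than $w^\nu w^{-\nu}=1$, so it is empty. The density of $Z_0=B_0$ is at most $(2/q)\sum_{i=0}^{\nu-1}w^i\le2\nu w^\nu/q$.
\end{IEEEproof}

\section{Proofs of Theorem \ref{thm:linear} and Corollary \ref{cor:l1}}\label{app:D}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
Take $b$ from Lemma~\ref{lem:prg}, and put $\nu=b+1$ and $\xi=1/(2\nu)$. Then $(1+\xi)^\nu\le2$ and $(1-\xi)^\nu\ge1/2$. In each part we fix an $L$ that is large enough for Lemma~\ref{lem:prg}, take the corresponding $\gamma$, and put $w=2/\gamma$ and $\sigma=w^{-\nu}/3$.

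We use the grids \eqref{eq:boxes} with $u=Lq$ and $v\ge q$. For each $i$ there are at least $q^b$ $i$-lines. Assign the members of the list to them cyclically, and mark the lines whose matrix violates \eqref{eq:good}. At most a fraction $2/q$ of the $i$-lines is marked. The marks are used only in the analysis.

(a) Choose $L\ge512\nu^2/\delta$, $q=\lfloor m^{1/\nu}/L\rfloor$, and $v=q$. For large $m$ we have $m/2\le|X_\nu|\le m$. Apply Theorem~\ref{thm:main} in dimension $|X_0|=q^\nu$, with $1/(2\nu)$ and $\delta/256$ in place of $\epsilon$ and $\delta$. Let the columns of $V$ be the orthonormal basis of the resulting null space. There are $\Omega(m)$ of them.

Let $E_i:\R^{X_{i-1}}\to\R^{X_i}$ act on each $i$-line by the transpose of its assigned matrix, and put $W=E_\nu\cdots E_1V$. For a unit vector $\bx$, write $\bh^0=V\bx$ and $\bh^i=E_i\bh^{i-1}$. Then
\[
\|\bh^i\|\le(1+\xi)^i,\qquad\|W\bx\|=\|\bh^\nu\|\ge1/2 .
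\]
Let $S\subseteq X_\nu$ with $|S|\le\sigma m$, and take the sets $Z_i$ from Lemma~\ref{lem:pull}. For large $q$,
\[
|Z_0|\le2\nu w^\nu|X_0|/q\le|X_0|^{1-1/(2\nu)},
\]
so Lemma~\ref{lem:ssq}(a) gives $\|\bh^0_{Z_0}\|\le\sqrt\delta/16$.

On an $i$-line outside $Z_{i-1}$, the assigned matrix $G$ satisfies \eqref{eq:good}, and $Z_i$ selects at most $\gamma Lq$ rows of $G^T$. These rows form a matrix of norm at most $\sqrt{2/L}$. On the remaining $i$-lines we use $\|G\|\le1+\xi$. Hence
\[
\|\bh^i_{Z_i}\|\le(1+\xi)\|\bh^{i-1}_{Z_{i-1}}\|+\sqrt{2/L}\,\|\bh^{i-1}\| .
\]
Iterating gives
\[
\|(W\bx)_S\|\le(1+\xi)^\nu\Big(\frac{\sqrt\delta}{16}+\nu\sqrt{2/L}\Big)
\le\frac{\sqrt\delta}{4}\le\frac{\sqrt\delta}{2}\,\|W\bx\| .
\]

Compute a rational matrix $W'$ with $\|W'-W\|\le\sqrt\delta/8$. Then
\[
\|(W'\bx)_S\|\le\tfrac34\sqrt\delta\,\|W\bx\|,\qquad\|W'\bx\|\ge\tfrac34\|W\bx\| .
\]
So $W'$ is injective, and every $\bh$ in its range satisfies $\|\T_{\sigma m}\bh\|^2\le\delta\|\bh\|^2$. Pad the range with zeros to length $m$. By Gaussian elimination, compute a proper rational $H$ with this null space. Lemma~\ref{lem:ssq}(a) completes the proof of (a).

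(b) Choose $L\ge4\nu/\lambda$, $q=\lceil m^{1/\nu}/L\rceil$, and $v=Lq$. All the grids now coincide. Their size $M$ satisfies $m\le M\le2m$ for large $m$. By Theorem~\ref{thm:list}(b), there is an explicit $(M^{1-1/(2\nu)},\kappa)$-check with $M$ columns and at most $\lambda M/8$ rows. Let $A_0$ be the stack of its real and imaginary parts. On real vectors, $A_0$ satisfies the same inequalities.

For $i\in[\nu]$, let $A_i$ apply the assigned matrix $G$ on each $i$-line. Let $A$ be the stack of $A_0,\dots,A_\nu$. It has at most $\lambda M/4+\nu M/L\le\lambda m$ rows, and $\|A\|\le2\sqrt{\nu+1}$.

Let $\bs$ be supported on a set $S$ with $|S|\le\sigma m$, and take the sets $Z_i$ from Lemma~\ref{lem:pull}. If a member $G$ satisfies \eqref{eq:good} and $|Z|\le\gamma Lq$, then every $\bz\in\R^{Lq}$ satisfies
\[
\|\bz\|\le\sqrt{2L}\big(\|G\bz\|+2\|\bz_{Z^c}\|\big)+\|\bz_{Z^c}\|
\le\kappa'\big(\|G\bz\|+\|\bz_{Z^c}\|\big),
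\]
where $\kappa'=3\sqrt{2L}$. Applying this on the $i$-lines outside $Z_{i-1}$ and using Minkowski's inequality gives
\[
\|\bs_{Z_{i-1}^c}\|\le\kappa'\big(\|A_i\bs\|+\|\bs_{Z_i^c}\|\big).
\]
We have $\bs_{Z_\nu^c}=\mathbf 0$, and $|Z_0|\le M/\sqrt{Lq}=M^{1-1/(2\nu)}$ for large $q$. Therefore
\[
\|\bs\|\le\kappa\big(\|A_0\bs\|+\|\bs_{Z_0^c}\|\big)
\le\kappa(\kappa')^\nu\sum_{i=0}^\nu\|A_i\bs\|
\le\kappa(\kappa')^\nu\sqrt{\nu+1}\,\|A\bs\| .
\]
Keep $m$ of the columns of $A$. Round the entries to rationals so accurately that this bound and the bound on $\|A\|$ each lose at most a factor of two. Let $H$ consist of a maximal independent set of rows of the result, and apply Lemma~\ref{lem:ssq}(c).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:l1}]
(a) Take the null space of the matrix in Theorem~\ref{thm:linear}(b). The entries of $\bh-\T_{\sigma m}\bh$ have magnitude at most $\|\bh\|_{\ell_1}/(\sigma m)$. By Lemma~\ref{lem:ssq}(a), every null vector therefore satisfies
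\[
\rho\|\bh\|^2\le\|\bh-\T_{\sigma m}\bh\|^2\le\|\bh\|_{\ell_1}^2/(\sigma m).
\]

(b) The last step follows \cite{Indyk}. Apply Theorem~\ref{thm:linear}(a) with $\delta=\zeta/8$ and with $m=O(n)$ a perfect square such that $\eta m\ge n$. Let $V$ be an isometry from $\R^n$ into the null space, computed by the Gram--Schmidt process. Let $\|\bx\|=1$, $\bh=V\bx$, and $\mu_i=h_i^2$. Put $\bmu'=\T_{\sigma m}\bmu$ and $\bmu''=\bmu-\bmu'$. Then $\|\bmu'\|_{\ell_1}\le\delta$ and $\|\bmu''\|\le(\sigma m)^{-1/2}$.

A fixed power of the Margulis expander \cite[Sec.~8]{HLW} is an explicit regular multigraph on $[m]$, of constant degree $d$, whose normalized adjacency matrix $B$ has norm at most $\delta\sqrt\sigma$ on vectors with zero sum. Treating $\bmu'$ and $\bmu''$ separately, we obtain
\[
\sum_{i=1}^m\big|(B\bmu)_i-1/m\big|\le2\delta+\sqrt m\,\delta\sqrt\sigma\,\|\bmu''\|\le3\delta .
\]
Let $\bh^{(i)}\in\R^d$ list the entries of $\bh$ at the neighbors of $i$, with multiplicity, so that $\|\bh^{(i)}\|^2=d\,(B\bmu)_i$. Since $\min\{a,b\}\le\sqrt{ab}\le(a+b)/2$ for $a,b\ge0$,
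\[
1-3\delta\le\frac1{\sqrt{dm}}\sum_{i=1}^m\|\bh^{(i)}\|\le1 .
\]
By \cite{FLM}, there is a rational matrix $F_0$ with $(1-\delta)\|\bz\|\le\|F_0\bz\|_{\ell_1}\le\|\bz\|$ on $\R^d$. It does not depend on $n$. The linear map
\[
F\bx=(dm)^{-1/2}\big(F_0\bh^{(1)},\dots,F_0\bh^{(m)}\big)
\]
has $O(n)$ rows and satisfies $1-4\delta\le\|F\bx\|_{\ell_1}\le1$. Rounding its entries to inverse-polynomial accuracy changes $\|F\bx\|_{\ell_1}$ by at most $\zeta/2$.
\end{IEEEproof}

\end{document}
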